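# The Detection Boundary for High Dimensional Quantile Regression with Heterogeneous Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive tests for high-dimensional quantile regression combine a max-type and a sum-type statistic. We determine what any test can achieve for a fixed design whose errors are independent but not identically distributed. Let there be $n$ observations and $p$ covariates, of which $s\gg\sqrt p$ are active. For a typical Gaussian design with $p\gg n$, the familiar squared detection radius $\sqrt p/n$ is unattainable, even if every error density is uniformly close to one normal density. The minimax rate is $s^{1-2/k}p^{1/k}/n$, where $k$ is the smallest even integer with $(n/s)^{k-2}\gg p/n$. The boundary therefore has infinitely many phases, one for each even order. Combinations of the max-type and sum-type statistics miss it by a power of $n$. A polynomial-time test that combines quantile score U-statistics of all even orders attains it without knowledge of $s$.

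## 1 Introduction

The limits of global testing in sparse linear regression are well understood when the errors are i.i.d. and power is averaged over a random design. Building on Ingster et al. (2010), Arias-Castro et al. (2011) and Verzelen (2012), Carpentier et al. (2022) showed that with unknown error variance the squared minimax separation is $s\log(1+\sqrt p/s)/n$. There are two phases. A max-type statistic attains the rate $s\log p/n$ when $s\ll\sqrt p$, and a sum-type statistic attains $\sqrt p/n$ when $s\gg\sqrt p$.

Testing in high-dimensional quantile regression has followed this picture. Tang et al. (2022) proposed a max-type score test, and Chen et al. (2024) a sum-type one. Zhao, Liu and Zhuang (2025) studied the asymptotic independence of the two statistics and joined them by a Cauchy combination, aiming at good power for all sparsity levels. They suggested that statistics between the maximum and the sum might help at intermediate sparsity. Such statistics exist for other problems, including the U-statistics of He et al. (2021) and Zhang et al. (2025) and the L-statistics of Zhao, Song and Ma (2026). In the two-phase picture, however, they cannot improve the polynomial order of the rate.

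A main reason for using quantile regression is that the errors need not share a distribution. In the classical fixed-design theory, each observation has its own error law, with density bounded above and below near the quantile (Koenker, 2005, Chapter 4). We show that in this model the two-phase picture fails once $p\gg n$. We obtain matching upper and lower bounds on the detection boundary. Each even-order U-statistic is optimal in its own region of $(n,p,s)$, and in that region the lower orders and the maximum are polynomially suboptimal.

The U-statistics we use are the quantile score versions of those of He et al. (2021) and Zhang et al. (2025). The new results are the boundary, the uniform power guarantee and the lower bound. The lower bound borrows the hidden-direction moment matching of Diakonikolas et al. (2017) and the planting device of Achlioptas and Coja-Oghlan (2008). Related phenomena are known in other models. Monotone perturbations move the threshold for community detection (Moitra et al., 2016), and adaptive contamination is stronger than oblivious contamination in mean testing (Canonne et al., 2023). In our setting nothing is contaminated, and the sparse linear quantile model holds exactly.

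Section 2 gives the test and the theorems. Section 3 illustrates the phases, and Section 4 concludes. All proofs are in the Appendix.

## 2 Method

Fix $\tau\in(0,1)$ and consider
$$Y_i=Z_i^\top\alpha+X_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,$$
with $Z_i=(1,\tilde Z_i^\top)^\top\in\mathbb R^q$ and $X_i\in\mathbb R^p$. The design $(\mathbf Z,\mathbf X)$ is held fixed, and $X_{\cdot j}$ denotes a column of $\mathbf X$. We test
$$H_0:\beta=0\qquad\text{versus}\qquad H_1(\rho):\ \|\beta\|_0\le s,\ \|\beta\|\ge\rho .$$
Let $g$ be the unit-variance normal density whose $\tau$th quantile is $0$. We make the following assumptions.

- **(A1)** The $\varepsilon_i$ are independent, with distribution functions $F_i$ and densities $f_i$. They satisfy $F_i(0)=\tau$, $f_i\le L$, and $f_i\ge1/L$ on $[-1/L,1/L]$. The constant $L$ is large enough that $g$ satisfies both inequalities strictly.
- **(A2)** The design is a realization of i.i.d. rows $(\tilde Z_i^\top,X_i^\top)^\top\sim N(0,\Sigma)$. The eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$.
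- **(A3)** The dimension $q$ is fixed and $1\le s\le p$. Moreover $\log p/\log n\to\gamma\in(0,\infty)$ and $\log s/\log n\to\sigma\in[0,1)$, with $\sigma\ne\gamma/2$.

Condition (A1) requires no moments. Condition (A2) is the Gaussian design of Zhao, Liu and Zhuang (2025), and it serves only to say which designs are typical. The risk of a test $\phi$ is
$$R(\phi,\rho)=\sup_{H_0}E\phi+\sup_{H_1(\rho)}E(1-\phi).$$
The suprema run over $\alpha$, $\beta$ and all error laws satisfying (A1), for the given design. Thus $R$ is a function of the design, and limits in probability refer to (A2).

Put $\Lambda=(\gamma-1)/(1-\sigma)$, and let $k_*$ be the smallest even integer $k\ge2$ with $k-2>\Lambda$. Define
$$\rho_*^2=\begin{cases}s\log p/n,&\sigma<\gamma/2,\\[2pt] s^{1-2/k_*}p^{1/k_*}/n,&\sigma>\gamma/2.\end{cases}$$

To construct the test, split the sample in half. Let $\hat\alpha$ be the $\tau$th regression quantile of $Y$ on $Z$ in the first half. Index the second half by $1,\dots,m$. Let $D_1,\dots,D_{p+q}\in\mathbb R^m$ be the columns of its design matrix $\mathbf D=(\mathbf Z,\mathbf X)$, and put $\hat\psi_i=I(Y_i\le Z_i^\top\hat\alpha)-\tau$. Write $e_k$ for the $k$th elementary symmetric polynomial and $\circ$ for the entrywise product. Define
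$$U_k=\frac{k!}{m^{k/2}}\sum_je_k(D_j\circ\hat\psi),\qquad U_\infty=\max_j\frac{|D_j^\top\hat\psi|}{\sqrt m},$$
$$v_k^2=(k!)^2\Big\{\frac{\tau(1-\tau)}m\Big\}^k\sum_{j,j'}e_k(D_j\circ D_{j'}).$$
Here $U_2$ is a sum-type statistic and $U_\infty$ is a max-type statistic. The quantity $v_k^2$ is the exact null variance of $U_k$ when $\alpha$ is known.

Take any $\lambda_n\to\infty$ with $\lambda_n\le\log n$. The test $\phi^*$ rejects if
$$U_\infty>\sqrt{\lambda_n\log p}\qquad\text{or}\qquad U_k>\lambda_nkv_k\ \text{ for some even }k\le m .$$
It does not use $s$, $L$ or $\Sigma$. The usual recursion for $e_k$ computes it in polynomial time.

**Theorem 2.1.** *Under (A1)–(A3), $R(\phi^*,\lambda_n\rho_*)\to0$ in probability.*

The sequence $\lambda_n$ may diverge arbitrarily slowly. The next theorem therefore identifies $\rho_*$ as the minimax rate, with no logarithmic gap.

**Theorem 2.2.** *Assume (A1)–(A3) with $\Sigma=I$. If $\sigma>\gamma/2$, assume also that $\Lambda\notin\{0,2,4,\dots\}$. If $\rho=o(\rho_*)$, then $\inf_\phi R(\phi,\rho)\to1$ in probability, where the infimum is over all tests. This remains true if $\max_i\|f_i-g\|_\infty$ is required to be below a suitable sequence tending to zero.*

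The phases arise as follows. The active columns contribute at least a multiple of $s(n/s)^{k/2}\rho^k$ to the mean of $U_k$. The densities $f_i$ give the mean score vector $n$ degrees of freedom, so the inactive columns can contribute a negative amount of order $\sqrt{pn}\,\rho^k$. The first term wins exactly when $(n/s)^{k-2}\gg p/n$. It must then exceed the null standard deviation $\sqrt p$, which gives $\rho_*$. Theorem 2.2 says that all lower orders can be erased at once, leaving nothing that any other test could use.

We next consider combinations of low orders with a maximum. Let
$$T_1=p^{-1/2}\sum_{j=1}^pf(X_{\cdot j}),\qquad T_2=\max_{j\le p}\bar f(X_{\cdot j}).$$
Here $f$ is a vector, of fixed length, of polynomials with $E\|f(x)\|^2\le C$ for $x\sim N(0,I_n)$. The function $\bar f$ is arbitrary. Both may depend on $(Y,\mathbf Z)$. Let $\mathbb P_0$ be the law under which the design is random and the $Y_i$ are i.i.d. with density $g$, independent of the design.

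**Theorem 2.3.** *Assume (A1)–(A3) with $\Sigma=I$ and $\sigma>\gamma/2$. Let $k\ge4$ be even with $k-4<\Lambda$, and let $f$ have degree less than $k$. Suppose that $(T_1,T_2)$ converges in law under $\mathbb P_0$, and that $\phi$ rejects when $(T_1,T_2)$ falls in a fixed continuity set of the limit. Then, for every $c>0$,*
$$\liminf E\,R(\phi,\rho)\ge1\qquad\text{at }\rho^2=n^{-c}s/n .$$

The standardized pair $(T_{\rm SUM},T_{\rm MAX})$ of Zhao, Liu and Zhuang (2025) has this form with $f$ quadratic, and its null limit is the subject of their Theorem 2.1. So whenever $\gamma>1$, its Cauchy, Fisher and minimum $p$-value combinations need $\rho^2\ge n^{-o(1)}s/n$. In the worst case the sum-type statistic gains no power of $n$ over the maximum alone. Since $k_*$ is unbounded over the range of (A3), no fixed finite list of orders repairs this.

## 3 Examples

The table takes $s=n^{0.9}$ and lists the exponent $x$ in $n\rho^2=n^{x+o(1)}$. The entries are computed from the rates above, not simulated.

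| $\gamma$ | optimal statistic | i.i.d. errors, random design | minimax under (A1) | max–sum combination |
|---|---|---|---|---|
| 1.1 | $U_4$ | 0.55 | 0.725 | $\ge0.9$ |
| 1.3 | $U_6$ | 0.65 | 0.817 | $\ge0.9$ |
| 1.5 | $U_8$ | 0.75 | 0.863 | $\ge0.9$ |
| 1.7 | $U_{10}$ | 0.85 | 0.890 | $\ge0.9$ |

For $\gamma<1$ the statistic $U_2$ is optimal, and for $\gamma>1.8$ the maximum is. The exponent is discontinuous at each transition between finite orders. At $\gamma=1$, for example, it jumps from $0.5$ to $0.7$.

## 4 Conclusion

With heterogeneous errors and more covariates than observations, adapting to sparsity takes more than a maximum and a sum. Combining all even orders with the maximum is rate optimal.

The least favourable error laws depend on the design, as the fixed-design model allows. Our results therefore do not conflict with theory for i.i.d. errors independent of a random design. These densities converge uniformly to a normal density, but their derivatives are not uniformly bounded. The boundary under a Lipschitz condition remains open. So do the rates on the transition lines and the lower bound for a prescribed $\Sigma\neq I$.

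## Appendix

Throughout, $n$ is large, $c$ and $C$ are positive constants, and $B$ is a power of $\log n$. The values of $c$, $C$ and $B$ may change from line to line. Notation introduced in Part A or Part B is local to that part.

### A. The upper bound

In this part we write $n$ for $m$, which affects only constants. Let $k=k_*$ and $\bar\Sigma=\mathrm{diag}(1,\Sigma)$.

**Lemma A.1 (The design).** *With probability tending to one, the following hold for each half of the sample.*

1. *$\max|D_{ij}|\le\log n$, and $|D_j^\top D_{j'}-n\bar\Sigma_{jj'}|\le\sqrt n\log n$ for all $j,j'$.*
2. *$\|\mathbf D_{\mathcal J}\|_{\rm op}^2\le C(n+|\mathcal J|\log n)$ for every set $\mathcal J$ of columns.*
3. *For every $(s+q)$-sparse unit vector $\vartheta$, at least $cn$ entries of $\mathbf D\vartheta$ exceed $c$ in modulus.*
4. *For every unit $u\in\mathbb R^n$, the set $\mathcal J(u)=\{j:|D_j^\top u|>\log^2n\}$ has at most $n$ elements, and*
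$$k!\sum_je_k(D_j\circ u)\ge\tfrac12\sum_{j\in\mathcal J(u)}(D_j^\top u)^k-B\sqrt{pn}.$$
5. *$v_k^2\le\lambda_np$.*

*Proof.* Parts 1 and 2 follow from Gaussian tail bounds and union bounds. For part 3, each entry exceeds $c$ in modulus with probability at least $2c$. The corresponding class of sets has VC dimension $O(s\log p)=o(n)$, so the uniform law of large numbers applies. Part 5 is Markov's inequality, since $Ev_k^2\le C\sum_{j,j'}\bar\Sigma_{jj'}^k\le Cp$.

For part 4, part 2 gives $|\mathcal J|\log^4n\le C(n+|\mathcal J|\log n)$, so $|\mathcal J|\le n$. By Newton's identities, $k!e_k(x\circ u)$ is a weighted homogeneous polynomial in the power sums $\pi_l=\sum_i(x_iu_i)^l$, with leading term $\pi_1^k$. For $x=D_j$ and $l\ge2$ we have $|\pi_l|\le\log^ln$. Hence the polynomial is at least $\pi_1^k/2$ when $j\in\mathcal J$.

Define $\bar e(x,u)$ by clipping $\pi_1$ at $\pm\log^2n$, and clipping each $x_i$ at $\pm\log n$ in the other power sums. This function is bounded by $B$ and is $B$-Lipschitz in $x$. For a Gaussian column its mean is smaller than any power of $1/n$, because $Ee_k(D_j\circ u)=0$.

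The sum $\sum_j\bar e(D_j,u)$ is a $B\sqrt p$-Lipschitz function of a standard Gaussian matrix. Apply Gaussian concentration on a $1/p$-net of the sphere, which has $e^{Cn\log n}$ points. Given part 1, each summand is $B\sqrt n$-Lipschitz in $u$. So the sum is at most $B\sqrt{pn}$ in modulus for all $u$. Finally, $\bar e=k!e_k$ off $\mathcal J$, and removing the terms in $\mathcal J$ changes the sum by at most $B\min(n,p)$. ∎

Fix such a design and condition on the first half. The $\hat\psi_i$ are then independent, with means
$$\mu_i=F_i((\mathbf D\vartheta)_i)-\tau,\qquad\vartheta=(\hat\alpha-\alpha,-\beta).$$
Put $t=\|\mu\|/\sqrt n$, $m_j=D_j^\top\mu/\sqrt n$, $\mathcal J=\mathcal J(\mu/\|\mu\|)$ and $S=\sum_{j\in\mathcal J}m_j^k$.

**Lemma A.2 (The signal).** *Under $H_1(\lambda_n\rho_*)$ we have $t\ge c\lambda_n\rho_*$ and $\max_jm_j^2\ge cnt^2/s$. If $\sigma>\gamma/2$, then also*
$$S\ge c\lambda_n^k\sqrt p,\qquad S\ge n^c\sqrt{pn}\,t^k,\qquad nt^2\ge\sqrt p,\qquad EU_k\ge S/3.\tag{A.1}$$

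*Proof.* By (A1), $\mu_i$ has the sign of $(\mathbf D\vartheta)_i$, and $|\mu_i|\asymp\min(|(\mathbf D\vartheta)_i|,1)$. Parts 2 and 3 of Lemma A.1 give $t\asymp\min(\|\vartheta\|,1)$ and $\sum_jm_j\vartheta_j/\|\vartheta\|\ge c\sqrt n\,t$. Hence $\sum m_j^2\ge cnt^2$ over the support of $\vartheta$.

The indices of the support outside $\mathcal J$ contribute at most $Bst^2=o(nt^2)$. Hölder's inequality then yields $S\ge cs(nt^2/s)^{k/2}$. The first and third claims in (A.1) follow from the definition of $\rho_*$. The second holds because
$$s^2(n/s)^k/(pn)=n^{(1-\sigma)(k-2-\Lambda)+o(1)}.$$
The last follows from the second and part 4 of Lemma A.1. ∎

**Lemma A.3 (The variance).** *If $\sigma>\gamma/2$, then $\mathrm{Var}(U_k)\le C\lambda_np+n^{-c}S^2$ under $H_1(\lambda_n\rho_*)$.*

*Proof.* Let $x_j=D_j/\sqrt n$ and $M_j=|m_j|+t$. Call a quantity negligible if it is at most $n^{-c}S^2$. We first show that
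$$\sum_jM_j^{2l}\ \ (1\le l<k)\qquad\text{and}\qquad n^{-r/2}\Big(\sum_jM_j^{k-r}\Big)^2\ \ (2\le r<k)\tag{A.2}$$
are negligible. The second family occurs only if $k\ge4$, and then $\gamma\ge1$.

On $\mathcal J$ we have $M_j\le2|m_j|$ and $|\mathcal J|\le\min(n,S^2)$. By Hölder's inequality, both contributions from $\mathcal J$ are at most $CS^{2-2/k}$. Off $\mathcal J$ we have $M_j\le Bt$, and (A.1) gives
$$pt^{2l}\le n^{-1/k}S^2,\qquad n^{-r/2}p^2t^{2k-2r}\le pn\,t^{2k}(p/n)^{1-r/2}.$$
This proves the claim.

The Hoeffding decomposition gives $\mathrm{Var}(U_k)\le C\sum_{r=1}^kV_r$, where
$$V_r=\sum_{|I|=r}\Big\{\sum_je_{k-r}\big((x_j\circ\mu)_{-I}\big)\prod_{i\in I}x_{ij}\Big\}^2$$
and the subscript $-I$ deletes the coordinates in $I$. By part 5 of Lemma A.1, $V_k\le C\lambda_np$.

Let $2\le r<k$ and $l=k-r$. The $(j,j')$ term of $V_r$ is the coefficient of $z^rw^lw'^l$ in
$$\prod_i\{(1+wx_{ij}\mu_i)(1+w'x_{ij'}\mu_i)+zx_{ij}x_{ij'}\}.$$
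Expanding the logarithm shows that this coefficient is a fixed polynomial, homogeneous of multidegree $(r,l,l)$, in the sums
$$\pi_{abd}=\sum_i(x_{ij}x_{ij'})^a(x_{ij}\mu_i)^b(x_{ij'}\mu_i)^d .$$
We have $\pi_{010}=m_j$, $\pi_{001}=m_{j'}$ and $|\pi_{100}|\le|\bar\Sigma_{jj'}|+Bn^{-1/2}$. All the others satisfy $|\pi_{abd}|\le Bn^{-a/2}t^{b+d}$, because $|x_{ij}|\le B/\sqrt n$. Therefore
$$V_r\le B\sum_{j,j'}(|\bar\Sigma_{jj'}|^r+n^{-r/2})M_j^lM_{j'}^l .$$
Since $\sum_{j'}|\bar\Sigma_{jj'}|^r\le C$, this is negligible by (A.2).

Now let $r=1$. Newton's identities give $|e_l(x_j\circ\mu)|\le BM_j^l$, and
$$e_{k-1}((x_j\circ\mu)_{-i})=\sum_{d=0}^{k-1}(-x_{ij}\mu_i)^de_{k-1-d}(x_j\circ\mu).$$
The terms with $d\ge1$ contribute at most $Bt^2n^{-1}(\sum_jM_j^{k-2})^2$ to $V_1$. For $k\ge4$ this is negligible by (A.2). For $k=2$ it is negligible because then $\gamma<1$.

For $d=0$, apply part 2 of Lemma A.1 separately to $\mathcal J$ and its complement. This gives the bound
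$$B\sum_{\mathcal J}M_j^{2k-2}+B(1+p/n)\,p\,t^{2k-2}.$$
It is negligible because $p^2t^{2k-2}/n\le pn\,t^{2k}\sqrt p/n$ and $\gamma<2$. ∎

**Proof of Theorem 2.1.** Consider first the alternative. If $\sigma>\gamma/2$, the threshold for $U_k$ is at most $C\lambda_n^{3/2}\sqrt p=o(S)$. Lemmas A.2 and A.3 and Chebyshev's inequality show that the power tends to one uniformly. If $\sigma<\gamma/2$, some $D_j^\top\hat\psi/\sqrt n$ has mean at least $c\lambda_n\sqrt{\log p}$ in modulus and has bounded variance. Then $U_\infty$ rejects with probability tending to one.

Under $H_0$, consider the increment of the check loss on the first half, from $\alpha$ to $\alpha+h$. For $\|h\|=M/\sqrt n$ its mean is at least $cM^2$, by (A1) and part 3 of Lemma A.1. By symmetrization and contraction, the supremum of the centered increment over this sphere has expectation at most $CM$. Convexity gives $P(\|\hat\alpha-\alpha\|>M/\sqrt n)\le C/M$. Outside this event, $\|\mu\|\le CM$.

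If $\mu=0$, the inequalities of Chebyshev and Hoeffding bound the rejection probability by
$$\delta_n=\sum_{l\ge2}(\lambda_nl)^{-2}+2(p+q)p^{-c\lambda_n}\to0.$$
For general $\mu$, the likelihood ratio of $\hat\psi$ to the case $\mu=0$ has second moment at most $e^{C\|\mu\|^2}$. The size is therefore at most $C/M+e^{CM^2}\sqrt{\delta_n}$. Let $n\to\infty$ and then $M\to\infty$. ∎

### B. The lower bounds

Here $\Sigma=I$, and $\mathbf Z$ is taken independent of everything else. Until the proof of Theorem 2.2, let $\sigma>\gamma/2$, let $k\ge4$ be even with $k-4<\Lambda$, and let $\sqrt p/s\le a^2\le n^{-c}$. Set
$$\epsilon=\frac s{2p},\quad\varrho^2=\frac{sa^2}{2n},\quad\iota=\sqrt{\frac np},\quad\kappa=\eta\varrho,\quad b=\iota\kappa,\quad h=\sqrt\eta\,\varrho .$$
Here $\eta=n^{-c_\eta}$, with $c_\eta>0$ so small that
$$\iota\le\eta,\qquad\varrho\log n\le\eta,\qquad\kappa\ge n^{-1/2}\log n,\qquad\epsilon(a/\kappa)^{k-2}\le\eta\iota.\tag{B.1}$$
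The last inequality can be met because $\epsilon(a/\kappa)^{k-2}=\iota^2(2n/s)^{(k-4)/2}\eta^{2-k}$ and $k-4<\Lambda$. Note that $pb^2=n\kappa^2$ and $n\varrho^2=o(s)$.

Let $He_l$ be the Hermite polynomials, and let $\|\cdot\|_m$ be the Gaussian $L^m$ norm. Put
$$r^*(z)=1+\epsilon\sum_{l\ge k,\ l\text{ even}}a^lHe_l(z)/l!.$$
Obtain $r$ by setting $r^*$ equal to $1$ for $|z|>\log n$ and normalizing to Gaussian mean one. Then $r$ is even, $\|r-1\|_\infty\le\eta$ and $\|r-1\|_m=O(\epsilon a^k)$. Also $\|r-r^*\|_2$ is smaller than any power of $1/n$.

Fix a function $g_1$ that vanishes on $[-1,1]$, with $|g_1|\le g/2$, $\int g_1=0$ and $\int_0^\infty g_1=c_0g(0)$ for some $c_0>0$. Define a reference law $\mathbb Q$ as follows. Draw $y$ uniformly from $\{\pm1\}^n$ and put $u=y/\sqrt n$. Given $y$, draw independently each $Y_i$ with density $g+y_ig_1$, and each column of $\mathbf X$ with density $r(u^\top x)$ relative to $N(0,I_n)$. Replacing $r$ by $1$ gives $\mathbb P_0$.

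**Proposition B.1.** *There is a joint law $\mathbb P$ of $(\mathbf X,Y)$ and latent variables $(v,w)$, and an event $\mathcal E$ determined by $(v,w,\mathbf X)$ with $\mathbb P(\mathcal E)\to1$, such that:*

1. *On $\mathcal E$, the law of $Y$ given $(v,w,\mathbf X)$ satisfies (A1) and $H_1(\rho)$ with $\rho^2=c_0^2sa^2/(4n)$, and $\max_i\|f_i-g\|_\infty\le n^{-c}$.*
2. *The total variation distance between the laws of $(\mathbf X,Y)$ under $\mathbb P$ and $\mathbb Q$ tends to zero.*

The construction has two stages. We first tilt the inactive columns along a hidden direction $v$, so as to cancel the low-order effects of the active ones. We then absorb the resulting perturbation into the error laws.

Each column receives a label $w\in\{\pm a,\pm b\}$, and the labels $\pm a$ mark the active columns. For a function $H$, write $\tilde H(x)=EH(x+\xi)$ with $\xi\sim N(0,1)$, and put
$$\ell(z,t,\pm a)=\tfrac\epsilon2e^{\pm az-a^2/2},\qquad\ell(z,t,\pm b)=\tfrac{1-\epsilon}2e^{\pm bz-b^2/2}\{1+H(\pm t)\}.$$
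Let $\ell(z,t)=\sum_w\ell(z,t,w)$. If $z,t$ are standard normal with correlation $x$, then $E\ell(z,t)$ equals
$$N(x)=1+(1-\epsilon)\tilde H(bx).$$

**Lemma B.2 (The tilt).** *There is a function $H$ with $\|H\|_\infty\to0$, whose even part is $O(\iota)$ in every $L^m$, with the following property. Let $z,t^\perp$ be independent standard normals, and let $t=\hat\kappa z+(1-\hat\kappa^2)^{1/2}t^\perp$ with $|\hat\kappa-\kappa|\le n^{-1/2}\log n$. Expand*
$$\ell(z,t)/N(\hat\kappa)-r(z)=\sum_{l\ge0}\varphi_l(z)He_l(t^\perp)/\sqrt{l!}.$$
*Then, uniformly in $\hat\kappa$, we have $p(\|\varphi_0\|_2^2+\|\varphi_1\|_2^2)\to0$ and $p\sum_l\|\varphi_l\|_2^2=o(n)$.*

*Proof.* Let
$$M(\lambda)=1-\frac\epsilon{1-\epsilon}\sum_{l=2,4,\dots,k-2}\frac{(a\lambda)^l}{l!},\qquad J=M+M'/b .$$
By (B.1), $J(x/\kappa)=1+R_0(x)+R_0'(x)/\iota$, where $R_0$ is an even polynomial with coefficients $O(\eta\iota)$. Let $J^\sharp$ be this polynomial in $x$ with each $x^l$ replaced by $He_l(x)$. Define $H^*$ by
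$$1+H^*(t+\kappa b)=e^{-\iota t-\iota^2/2}J^\sharp(t+\iota).$$
A Gaussian shift gives $1+\tilde H^*(\kappa\lambda+\kappa b)=e^{-b\lambda}J(\lambda)$.

By Taylor expansion, $H^*$ is an odd polynomial with coefficients $O(\eta)$ plus a remainder. The remainder and its derivative are at most $C\eta\iota(1+|t|)^Ce^{\iota|t|}$. Take $H=H^*I(|t|\le\log n)$, which has the stated bounds. Let $\ell^*$ be $\ell$ built from $H^*$. Then $\|\ell-\ell^*\|_2$ is smaller than any power of $1/n$. The odd part of $H^*$ enters $\ell^*$ multiplied by $\sinh(bz)$, so
$$\|\partial_t\ell^*\|_4=O(\eta\iota).\tag{B.2}$$

First let $\hat\kappa=\kappa$, and write $\mathsf e_\lambda=e^{\lambda z-\lambda^2/2}$. Then
$$E[\mathsf e_\lambda\mathsf e_b\{1+H^*(t)\}]=J(\lambda),\qquad E[\mathsf e_\lambda\mathsf e_bH^{*\prime}(t)]=(J'-bJ)(\lambda)/\kappa .$$
The even part of $J$ is $M$. Hence
$$E[\mathsf e_\lambda\ell^*]=\epsilon\cosh(a\lambda)+(1-\epsilon)M(\lambda)=E[\mathsf e_\lambda r^*].$$
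The function $J'-bJ=M''/b-bM$ is even. Hence the labels $\pm b$ cancel in $E[\mathsf e_\lambda\partial_t\ell^*]$, which is zero. These identities hold for all $\lambda$, so
$$E[\ell^*\mid z]=r^*(z),\qquad E[\ell^*t^\perp\mid z]=0 .$$
By (B.2) and the Gaussian Poincaré inequality, $\|\ell^*-r^*\|_2^2=O(\eta^2n/p)$.

Finally, (B.2) shows that moving from $\kappa$ to $\hat\kappa$ changes $\ell^*$ by $O(\eta\iota n^{-1/2}\log n)=o(p^{-1/2})$ in $L^2$. In particular $N(\hat\kappa)=1+o(p^{-1/2})$, and the lemma follows. ∎

**The law $\mathbb P$.** As base measure, take $y$ uniform on $\{\pm1\}^n$, $v$ uniform on the unit sphere of $\mathbb R^n$, $\mathbf X$ standard Gaussian, and counting measure for the labels. Give $(y,v,w,\mathbf X)$ the density proportional to
$$e^{n\kappa_0u^\top v}\prod_j\ell(u^\top X_{\cdot j},v^\top X_{\cdot j},w_j),$$
where $\kappa_0$ is defined by
$$n\kappa_0+p(\log N)'(\kappa)=\frac{(n-3)\kappa}{1-\kappa^2}.\tag{B.3}$$
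Let $\mathcal S=\{j:|w_j|=a\}$. Put $\varsigma_j=w_j/b$ off $\mathcal S$ and $\varsigma_j=0$ on $\mathcal S$. Define
$$\theta=n^{-1/2}\sum_{j\in\mathcal S}w_jX_{\cdot j},\qquad\delta=\sqrt n\,\kappa_0v+n^{-1/2}b\sum_j\varsigma_jX_{\cdot j}.$$
The density depends on $y$ only through $e^{y^\top(\theta+\delta)}$. So, given $(v,w,\mathbf X)$, the $y_i$ are independent with means $\tanh(\theta_i+\delta_i)$.

Fix an integer $K$ with $\eta^{K/2}\le n^{-3}$. Let $\Psi$ be smooth and supported in $[-1,1]$, with $\Psi(0)=1$ and $\int x^l\Psi=0$ for $0\le l\le K$. Let $\chi$ be smooth, supported in $[-2,2]$ and equal to one on $[-1,1]$. Put
$$e(\theta_i,\delta_i)=c_0g(0)\tanh(\theta_i+\delta_i)-\int_0^{c_0\theta_i}g,$$
$$\Delta_i(x)=\chi\Big(\frac{\theta_i}{\varrho\log n}\Big)I(|\delta_i|\le\kappa\log n)\,\frac{e(\theta_i,\delta_i)}h\,\Psi'\Big(\frac{x-c_0\theta_i}h\Big).$$
Where the cutoffs are nonzero,
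$$e(\theta_i,\delta_i)=c_0g(0)\delta_i+O(\varrho^2\log^2n).\tag{B.4}$$
Thus $\Delta_i$ is supported in $[-1,1]$, has integral zero, and is $O(\sqrt\eta\log n)$. Given $(y,v,w,\mathbf X)$, draw the $Y_i$ independently with densities $g+y_ig_1+\Delta_i$. Finally, let
$$\mathcal E=\{s/4\le|\mathcal S|\le s,\ \|\theta\|_\infty\le\varrho\log n,\ \|\delta\|_\infty\le\kappa\log n\}.$$

**Lemma B.3 (Validity of the alternative).** *Part 1 of Proposition B.1 holds. The variable $\hat\kappa=u^\top v$ satisfies $|\hat\kappa-\kappa|\le n^{-1/2}\log n$ with probability tending to one. Uniformly in this range, $\mathbb P(\mathcal E\mid y,\hat\kappa)\to1$.*

*Proof.* Given $(v,w,\mathbf X)$, the $Y_i$ are independent with densities $g+\tanh(\theta_i+\delta_i)g_1+\Delta_i$. On $\mathcal E$, the definition of $e$ makes the distribution function equal to $\tau$ at $c_0\theta_i$. This point equals $X_i^\top\beta$ for $\beta_j=c_0w_jI(j\in\mathcal S)/\sqrt n$. The error densities are within $O(\sqrt\eta\log n)$ of $g$. This proves part 1.

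Under $\mathbb P$, $y$ is uniform. Independently of $y$, $\hat\kappa$ has density proportional to $(1-x^2)^{(n-3)/2}e^{n\kappa_0x}N(x)^p$. Since $p(\log N)''=O(pb^2)=o(n)$, the log-density has second derivative at most $-n/2$. Its mode is $\kappa$ by (B.3). This gives the concentration of $\hat\kappa$.

Given $(y,\hat\kappa)$, we have $v=\hat\kappa u+(1-\hat\kappa^2)^{1/2}v^\perp$, with $v^\perp$ a uniform unit vector orthogonal to $u$. Given also $v$, the pairs $(X_{\cdot j},w_j)$ are i.i.d. with density $\ell/N$. A Gaussian shift shows that $\nu=E[\varsigma_jX_{\cdot j}\mid y,v]$ satisfies
$$b\nu=(\log N)'(\hat\kappa)\,v+O(b^2)\,u .$$
Using (B.3), we obtain
$$d:=\delta/\kappa=\sqrt n(A_1v+A_2u)+p^{-1/2}\sum_j(\varsigma_jX_{\cdot j}-\nu),\tag{B.5}$$
where $A_1=O(1)$ and $A_2=O(\kappa)$ depend only on $\hat\kappa$. Each coordinate of $d$ is therefore sub-Gaussian with a bounded constant. Also $|\mathcal S|$ is binomial with mean $(1+o(1))s/2$, and the columns in $\mathcal S$ are $N(w_ju,I_n)$. Union bounds finish the proof. ∎

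From now on fix $y$, and fix $\hat\kappa$ in the range of Lemma B.3. All bounds are uniform in them. We use two copies of the latent variables, with primes marking the second. Put $\omega=v^{\perp\top}v'^\perp$. For a column $x$, write $z=u^\top x$, $t=v^\top x$ and $t'=v'^\top x$.

Define a law $\mathbb M$ under which $v^\perp$ and $v'^\perp$ are independent and uniform. Given them, the triples $(X_{\cdot j},w_j,w_j')$ are i.i.d. with density
$$\frac{\ell(z,t,w)\,\ell(z,t',w')}{\mathfrak m\,N^2\,r(z)},\qquad\mathfrak m=1+\sum_l\omega^lE[\varphi_l^2/r].$$
Lemma B.2 gives $\mathfrak m=1+o(1)$ and $\mathfrak m^p\le\exp\{o(1)+o(n)\omega^2\}$. Since $\sqrt n\,\omega$ is sub-Gaussian,
$$E_{\mathbb M}\mathfrak m^{4p}\le1+o(1).\tag{B.6}$$
Let $W=\prod_i(1+\int\Delta_i\Delta_i'/g)$, which is nonnegative.

**Lemma B.4 (A crude bound).** $E_{\mathbb M}[W^4I(\mathcal E\cap\mathcal E')]\le e^{o(s)}$.

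*Proof.* Call a variable $\Xi$ small if $E_{\mathbb M}e^{C\Xi}\le e^{o(s)}$ for every fixed real $C$. Finite sums of small variables are small, by Hölder's inequality. Put $\lambda_0=\kappa^2/h$, so that $\lambda_0\log n\le\varrho$. By (B.4), on $\mathcal E\cap\mathcal E'$,
$$\log W\le\lambda_0\,d^\top\mathbf Kd'+o(s),$$
where $\mathbf K$ is a bounded diagonal matrix depending only on $(\theta,\theta')$. We bound the right side by a small variable. Let $\Pi$ be the projection onto $\mathrm{span}(u,v,v')$, and let $\mathcal A=\mathcal S\cup\mathcal S'$. Given $v,v'$, the size $|\mathcal A|$ is binomial with mean $O(s)$.

*Step 1: conditional means.* We claim that
$$\|E_{\mathbb M}[\varsigma_jX_{\cdot j}\mid v,v']-\nu\|\le C\iota(\kappa+|\omega|),\qquad|E_{\mathbb M}[\varsigma_j\varsigma_j'\mid v,v']|\le C(\kappa+|\omega|).\tag{B.7}$$
Write $1+(1-\epsilon)H=\bar P+P_0+Q$, where $\bar P$ is constant, $P_0$ is even with mean zero, and $Q$ is odd. In every $L^m$ we have $P_0=O(\iota)$ and
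$$\sum_w\ell=\bar P+P_0(t)+O(b),\qquad\sum_w\varsigma\ell=Q(t)+O(b),\qquad1/r=1+O(b).$$
Up to errors $O(b)=O(\iota\kappa)$, the vector $\nu$ equals $E[Q(t)x]/\bar P$, and the two conditional means equal
$$\frac{\bar P\,E[Q(t)x]+E[Q(t)P_0(t')x]}{\bar P^2+E[P_0(t)P_0(t')]}\qquad\text{and}\qquad\frac{E[Q(t)Q(t')]}{\bar P^2+E[P_0(t)P_0(t')]}.$$
Every expectation here that involves both $t$ and $t'$ vanishes if $v^\top v'=0$. For $|v^\top v'|\le1/2$, the density of $(t,t')$ relative to the product law is $1+O(|v^\top v'|)$ in $L^2$. So these expectations are $O(|v^\top v'|)$, with an extra factor $\iota$ when $P_0$ appears. For $|v^\top v'|>1/2$ the same bounds follow from Hölder's inequality. Since $|v^\top v'|\le4\kappa^2+|\omega|$, (B.7) follows.

*Step 2: a Gaussian approximation.* Given $v,v'$, the labels and $\Pi\mathbf X$, the vectors $(I-\Pi)X_{\cdot j}$ are independent standard Gaussians in the range of $I-\Pi$. Add fresh Gaussian components in the range of $\Pi$ to obtain $\tilde X_j\sim N(0,I_n)$. Put $G=p^{-1/2}\sum_{j\notin\mathcal A}\varsigma_j\tilde X_j$. By (B.5), $d=\sqrt nA_1v+G+\zeta$, where
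$$\zeta=\sqrt nA_2u-\Pi G+p^{-1/2}\sum_{j\in\mathcal A}\varsigma_j(I-\Pi)X_{\cdot j}+p^{-1/2}\sum_j(\varsigma_j\Pi X_{\cdot j}-\nu).$$
The first term has squared norm $o(s)$. Conditionally, the squared norms of the next two are dominated by $\chi_3^2$ and $(|\mathcal A|/p)\chi_n^2$. The last term is conditionally sub-Gaussian in a three-dimensional space, and by (B.7) its mean has norm at most $C\sqrt n(\kappa+|\omega|)$.

Hence $Ee^{c\|\zeta\|^2}\le e^{Cs}$, and by Jensen's inequality $o(1)\|\zeta\|^2$ is small. The same holds for $\zeta'$. On $\mathcal E\cap\mathcal E'$ we have $\lambda_0\|d\|,\lambda_0\|d'\|\le a\sqrt s$. Therefore
$$\lambda_0d^\top\mathbf Kd'\le\lambda_0(\sqrt nA_1v+G)^\top\mathbf K(\sqrt nA_1v'+G')+o(1)(s+\|\zeta\|^2+\|\zeta'\|^2).$$

*Step 3: terms containing $G$ or $G'$.* Condition on $v,v'$, the labels and the columns in $\mathcal A$. This fixes $\mathbf K$. The pairs $(G_i,G_i')$ are i.i.d. centered normal, with variances at most one and covariance $\bar\varsigma=p^{-1}\sum_j\varsigma_j\varsigma_j'$. So the conditional log-moment generating function of each such term, at a fixed argument, is at most $C(\lambda_0^2n+\lambda_0n|\bar\varsigma|)$. This quantity is small, by (B.7), Hoeffding's inequality and $\lambda_0^2n+\lambda_0n\kappa=o(s)$.

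*Step 4: the term $\lambda_0n\,v^\top\mathbf Kv'$.* If $\mathbf K$ were independent of $(v,v')$, this term would be small, because $\sqrt n\,v^\perp$ is sub-Gaussian and $\lambda_0n\hat\kappa=o(s)$. Now $\mathbf K$ is a function of $\mathcal A$ and of the triples indexed by $\mathcal A$. On the event $j\in\mathcal A$, replace $H$ by $0$ and $\mathfrak m,N,r$ by $1$ in the density of the $j$th triple. Assign the remaining mass to the outcome $j\notin\mathcal A$.

The resulting law does not involve $(v,v')$. The density changes by a factor $1+o(1)$ on $\{j\in\mathcal A\}$, and the probability of $\{j\notin\mathcal A\}$ changes by a factor $1+o(\epsilon)$. The joint likelihood ratio is thus at most $e^{o(1)(|\mathcal A|+s)}$. By the Cauchy–Schwarz inequality, the term is small under $\mathbb M$. ∎

**Proof of Proposition B.1.** Only part 2 remains. Let $\mathcal L$ be the density of $(\mathbf X,Y)$ under $\mathbb P(\,\cdot\,\cap\mathcal E\mid y,\hat\kappa)$ relative to $\mathbb Q(\,\cdot\mid y)$. By Lemma B.3, $E_{\mathbb Q}\mathcal L\to1$. Each $\Delta_i$ is supported where $g_1=0$, so
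$$E_{\mathbb Q}\mathcal L^2=E_{\mathbb M}[\mathfrak m^pW\,I(\mathcal E\cap\mathcal E')].$$
It suffices to show that this is at most $1+o(1)$.

Under $\mathbb M$, the conditional law of a triple dominates $\epsilon/5$ times each of the two laws with labels $(a,\pm b)$ and column $N((a\pm b)u,I_n)$. Write it as a mixture of these two laws, each with weight $\epsilon/5$, and a remainder. Let $\mathcal G$ be the event that at least $s/20$ columns come from each of the two laws. Then $\mathbb M(\mathcal G^c)\le2e^{-s/80}$. By Hölder's inequality, (B.6) and Lemma B.4, the contribution of $\mathcal G^c$ tends to zero.

On $\mathcal G$, select $\lceil s/20\rceil$ columns of each type, and call their sums $\Gamma_+$ and $\Gamma_-$. These columns do not enter $\delta$ or $\theta'$. They enter $\theta$ through $\Gamma_++\Gamma_-$, and they enter $\delta'$ through the independent vector $\Gamma_+-\Gamma_-$. Condition on this difference, on the other columns, and on $v,v'$, the labels and the mixture components. Then $\theta',\delta,\delta'$ are fixed, while the $\theta_i$ are independent normals with variance of order $\varrho^2$.

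The conditional mean of $\Delta_i(x)$ has the form $\int\Upsilon(x-h\xi)\Psi'(\xi)\,d\xi$. Here $\Upsilon$ is a product of the cutoffs, $e$ and a normal density, so $\|\Upsilon^{(K)}\|_\infty\le C\varrho^{-K-1}$. The function $\Psi'$ annihilates polynomials of degree at most $K$. By Taylor's theorem, the conditional mean is at most $C\eta^{K/2}/\varrho\le n^{-2}$ in modulus.

Hence the conditional mean of $W$ is at most $(1+Cn^{-2})^n$. By (B.6), the contribution of $\mathcal G$ is at most $1+o(1)$. ∎

We record two consequences. First, $\mathbf X$ is asymptotically standard Gaussian in total variation under $\mathbb Q$, and hence under $\mathbb P$. Indeed, since $r$ is even, the second moment of its likelihood ratio is at most
$$E\exp\{p\|r-1\|_2^2(u^\top u')^2\},$$
with $u'$ an independent copy of $u$. This tends to one because $p\epsilon^2=o(n)$.

Second, part 1 of the proposition gives, for every test $\phi$,
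$$R(\phi,\rho)\ge E_{\mathbb P_0}[\phi\mid\mathbf X,\mathbf Z]+E_{\mathbb P}[1-\phi\mid\mathbf X,\mathbf Z]-\mathbb P(\mathcal E^c\mid\mathbf X).\tag{B.8}$$

**Proof of Theorem 2.2.** Suppose first that $\sigma>\gamma/2$ and $k=k_*\ge4$. The assumption on $\Lambda$ gives $k-4<\Lambda$. The risk decreases in $\rho$, so we may assume that $a^2=4n\rho^2/(c_0^2s)$ is at least $\sqrt p/s$. Since $\rho=o(\rho_*)$, we have $sa^k=o(\sqrt p)$. Thus $a^2\le n^{-c}$ and $p\|r-1\|_2^2\to0$.

It follows that $\mathbb Q$, and hence $\mathbb P$, is within $o(1)$ of $\mathbb P_0$ in total variation on $(\mathbf X,Y)$. By (B.8), $E\inf_\phi R\ge1-o(1)$. Since $\inf_\phi R\le1$, convergence in probability follows.

The remaining cases need only the classical Gaussian argument of Ingster et al. (2010) and Verzelen (2012), which we recall. Under the null take $Y_i\sim N(0,1+\rho^2)$. Under the alternative take $Y_i\sim N(X_i^\top\beta,1)$, where $\beta$ is uniform among $s$-sparse vectors with nonzero entries $\pm\rho/\sqrt s$. The intercept absorbs the quantile shift.

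With $x=\beta^\top\beta'/(1+\rho^2)$, the likelihood ratio of $(\mathbf X,Y)$ has second moment $E(1-x)^{-n}\le Ee^{nx+nx^2}$. Comparing the overlap of the two supports with a binomial gives
$$Ee^{2nx}\le\exp\Big[\frac{s^2}p\{\cosh(2n\rho^2/s)-1\}\Big].$$
Also $Ee^{2nx^2}\le(1-4n\rho^4/s)^{-1/2}$, because $x$ is sub-Gaussian. Both bounds tend to one when $\sigma<\gamma/2$ and $n\rho^2=o(s\log p)$. They also do so when $\sigma>\gamma/2$ and $n\rho^2=o(\sqrt p)$. We conclude as before. ∎

**Proof of Theorem 2.3.** We may take the constant $c$ of the theorem to be small. Apply Proposition B.1 with $a^2=4n^{-c}/c_0^2$. By (B.8) and the closeness of $\mathbf X$ to a Gaussian matrix, it suffices to show that $(T_1,T_2)$ has the same limit under $\mathbb Q$ as under $\mathbb P_0$.

Condition on $(y,Y,\mathbf Z)$, whose law does not depend on $r$. Fix a vector $\xi$ and a number $x_0$. For $x\sim N(0,I_n)$, put $\pi=P\{\bar f(x)>x_0\}$ and
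$$\Theta(x)=e^{\mathrm i\xi^\top f(x)/\sqrt p}\,I\{\bar f(x)\le x_0\},\qquad\alpha_0=E\Theta(x),\qquad\alpha_1=E[r(u^\top x)\Theta(x)].$$
The function $r^*(u^\top x)-1$ is orthogonal to all polynomials of degree less than $k$, and $\|r-1\|_\infty\le\eta$. Expanding the exponential to first order therefore gives $|\alpha_1-\alpha_0|\le C\eta(\pi+1/p)$. Also $|\alpha_0|,|\alpha_1|\le1-\pi/2$. Hence
$$|\alpha_1^p-\alpha_0^p|\le C\eta(p\pi+1)e^{-(p-1)\pi/2}\le C\eta\to0 .$$
The quantities $\alpha_1^p$ and $\alpha_0^p$ are the conditional expectations of $e^{\mathrm i\xi^\top T_1}I(T_2\le x_0)$ under $\mathbb Q$ and $\mathbb P_0$. The two limit laws therefore coincide. ∎
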